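# Can Ambiguity Aversion Reverse the Quick Response Waste Paradox?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the demand distribution is known, a firm that adopts quick response buys at least as much raw material, and wastes at least as much, as a firm without it. We ask whether this paradox survives when both firms are distributionally robust. We show that it can be reversed, so that quick response raises worst-case profit and lowers waste without any environmental constraint. The effect has a universal limit: for every ambiguity set, worst-case waste with quick response is at least $p/(2p-c-\delta)>1/2$ times its level without, where $p$ is the price and $c+\delta$ the cost of expedited production. This constant is sharp. No reversal occurs for any Wasserstein or $\phi$-divergence ball. With a known mean the picture is the opposite: under a regularity condition, an ambiguity set either acts as a single distribution or reverses the paradox for some costs. For mean–variance ambiguity on a bounded support, we find the exact reversal region and the sharp constant $\sqrt2-1/2$.

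**Key words:** quick response, distributionally robust optimization, overproduction, comparative statics

## 1. Introduction

Apparel manufacturers commit to fabric long before they know what will sell. Quick response lets them delay turning part of it into garments until demand is observed. Fewer garments go unsold, but fabric becomes a more valuable option. Long and Gui (2024) show that the firm may therefore buy more fabric and generate more deadstock in total.

Papavassilopoulos, Hanasusanto, and Wang (2025) bring distributionally robust optimization (DRO) to this model. They solve it under mean–absolute deviation (mean-MAD) and Wasserstein ambiguity, and they control deadstock by capping the waste-to-consumption (WTC) ratio. However, their comparison of quick response with a traditional system assumes a known distribution. This leaves a basic question unasked: *does a robust firm face the paradox at all?*

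For a known distribution, the paradox follows from comparing two critical fractiles. Under ambiguity, the two firms plan against different worst-case distributions, and the higher fractile need not give the larger order. Our main contributions are as follows.

- **A sharp universal bound.** Ambiguity can reverse the paradox, but quick response never halves worst-case waste or the worst-case WTC ratio. We find the best constant for each cost vector (Theorem 1).
- **Persistence for the standard balls.** We identify a splicing inequality that rules out reversal. It holds for Wasserstein balls of every order and for all $\phi$-divergence balls, whatever the center and radius (Theorem 2).
- **A dichotomy for a known mean.** Under a regularity condition, only sets that act as a single distribution preserve the paradox for all costs (Theorem 3). The mean-MAD set is one of these exceptions. Replacing MAD by variance produces reversals, which we determine exactly (Theorem 4).

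### 1.1. Literature Review

Quick response and postponement have long been studied for their effect on profit and capacity (Fisher and Raman 1996, Van Mieghem and Dada 1999). The closest works to ours are the two papers discussed above. Following Scarf (1958), Moon and Choi (1997) treat a combination of advance and made-to-order production with known mean and variance. We know of no earlier result on whether, or by how much, ambiguity can reverse the waste comparison.

A second stream asks when a robust problem can be replaced by a single distribution. Ben-Tal and Hochman (1972) give such a distribution for the mean-MAD set, and Aigner et al. (2026) derive dominating distributions for several other sets. Das et al. (2021) and Mao et al. (2023) construct a distribution from the upper envelope of partial expectations. We use that envelope in Section 3.3, but our main concern is the case in which no single distribution suffices. Dziewulski and Quah (2024) study comparative statics when a set of priors shifts, whereas we fix the set and change the technology.

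Two of our tools have classical origins. Exchanging curves where they cross is a standard device in the calculus of variations (see Bangert 1988). The maximal-mass argument in Corollary 1(a) comes from Markov–Krein theory (Karlin and Studden 1966).

### 1.2. Paper Structure and Notations

Section 2 presents the model, and Section 3 states the main results. Section 4 adds the WTC constraint, Section 5 gives an illustration, and Section 6 concludes. All proofs are in the Appendix.

**Notations:** Demand $D$ takes values in $\Xi=[\underline d,\overline d]\subset\mathbb R_+$, an interval of length $L$. We identify a distribution with its right-continuous distribution function $F$ on $\mathbb R$. A point $y$ is a $u$-quantile of $F$ if $F(y-)\le u\le F(y)$. The ambiguity set $\mathcal P$ is nonempty, convex, and weakly closed. The last two requirements cost nothing, since passing to the closed convex hull changes no worst-case expectation below. Statements about WTC ratios assume $\underline d>0$.

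## 2. Production Planning with and without Quick Response

The firm buys $x$ units of material at unit cost $c_m>0$ and converts $q\le x$ of them in advance at unit cost $c>0$, where $x,q\in\Xi$. After seeing demand $d$, it may convert more at unit cost $c+\delta$, with $\delta>0$. The price satisfies $p>c+\delta+c_m$. The profit function of Papavassilopoulos et al. (2025) can be written as
$$\Pi(x,q,d)=(p-c-\delta)\min\{d,x\}+(c+\delta)\min\{d,q\}-c_mx-cq .$$
Unused material and unsold goods add up to $(x-d)^+$. We denote expected waste, worst-case waste, and the worst-case WTC ratio by
$$W_F(x)=\int_{-\infty}^xF(y)\,dy,\qquad W(x)=\max_{F\in\mathcal P}W_F(x),\qquad R(x)=\frac{W(x)}{x-W(x)} .$$
All three are nondecreasing in $x$, as is the WTC ratio under each fixed $F$.

Define
$$\theta=\frac{p-c-\delta}{p},\quad a=\frac{\delta}{c+\delta},\quad b=1-\frac{c_m}{p-c-\delta},\quad \alpha=1-\frac{c+c_m}{p}=\theta b+(1-\theta)a .$$
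The worst-case expected profit is $pV(x,q)$, where
$$V(x,q)=\theta bx+(1-\theta)aq-\Phi_\theta(x,q),\qquad \Phi_\theta(x,q)=\max_{F\in\mathcal P}\{\theta W_F(x)+(1-\theta)W_F(q)\}.$$
The quick response firm chooses a maximizer $(x^\star,q^\star)$ of $V$. The traditional firm must set $q=x$, so it chooses a maximizer $x_0$ of $\alpha x-W(x)$.

If $a\ge b$, convexity of $W_F$ gives $V(y,y)\ge V(x,q)$ for $y=\theta x+(1-\theta)q$, and quick response has no value. We therefore assume throughout that
$$\eta:=b-a>0,\qquad\text{so that}\qquad \alpha-a=\theta\eta,\quad b-\alpha=(1-\theta)\eta .$$
For a fixed price, every triple with $0<\theta<1$ and $0<a<b<1$ corresponds to admissible costs.

**Lemma 1.** *A plan $(x,q)$ is optimal if and only if some $G\in\mathcal P$ attains $\Phi_\theta(x,q)$, has $q$ as an $a$-quantile, and has $x$ as a $b$-quantile. Such a $G$ has these properties for every optimal plan. Likewise, $x_0$ is optimal for the traditional firm if and only if it is an $\alpha$-quantile of some $H\in\mathcal P$ attaining $W(x_0)$, and the same $H$ serves for every optimal order.*

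If $\mathcal P$ is a singleton, then $G=H$, and $b>\alpha$ gives $x^\star\ge x_0$. This is the paradox. We say that a **reversal** occurs if every optimal $x^\star$ is strictly smaller than every optimal $x_0$. Quick response then earns a strictly higher worst-case profit and wastes no more in any demand realization.

**Proposition 1.** *The set $\mathcal P$ admits no reversal for any costs if and only if, for all $\theta\in(0,1)$ and $g\in(0,L)$, the function $\Gamma(t)=W(t)-\Phi_\theta(t,t-g)$ is nondecreasing on $[\underline d+g,\overline d]$.*

The quantity $p\Gamma(t)-\delta g$ is the gain in worst-case profit from postponing $g$ out of $t$ units. The paradox is thus guaranteed exactly when this gain never falls as procurement grows.

## 3. The Paradox under Distributional Ambiguity

### 3.1. Arbitrary Ambiguity Sets

We first determine how large a reversal can be.

**Theorem 1.** *For every ambiguity set and all optimal solutions, $x_0-x^\star\le\theta(x^\star-q^\star)$ and*
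$$W(x^\star)\ge\frac{p}{2p-c-\delta}\,W(x_0),\qquad R(x^\star)\ge\frac{p}{2p-c-\delta}\,R(x_0). \tag{1}$$
*For each cost vector, the constant is the best possible in both inequalities. It is approached by sets defined by a support interval, a mean, and one convex moment inequality, for which both firms have unique optimal solutions.*

Each postponed unit therefore saves at most $\theta$ units of material. The extremal sets are close to the mean-MAD set: they bound a weighted average of absolute deviations about two points instead of one.

### 3.2. Wasserstein and Divergence DRO Models

Two distributions $G,H$ **cross** at $t\in\Xi$ if $(G-H)(t-)\cdot(G-H)(t)\le0$. In that case,
$$\max\{G(t-),H(t-)\}\le\min\{G(t),H(t)\}. \tag{2}$$
Hence the splice $G\triangleright_tH$, which equals $G$ on $(-\infty,t)$ and $H$ on $[t,\infty)$, is a distribution on $\Xi$. We call a convex functional $C$ with values in $(-\infty,\infty]$ **spliceable** if
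$$C(G\triangleright_tH)+C(H\triangleright_tG)\le C(G)+C(H)\quad\text{whenever $G,H$ cross at $t$.} \tag{3}$$

**Lemma 2.** *Fix any reference distribution $\hat F$. The following functionals, and their positive linear combinations, are spliceable:*

*(a) $\mathbb W_r(F,\hat F)^r$, where $\mathbb W_r$ is the type-$r$ Wasserstein distance and $1\le r<\infty$;*

*(b) any $\phi$-divergence of $F$ from $\hat F$;*

*(c) $\int f(y,F(y))\,\nu(dy)$, where $\nu$ is a measure and $f\ge0$ is measurable and convex in its second argument;*

*(d) the $0/\infty$ indicator of a band $F_1\le F\le F_2$.*

**Theorem 2.** *If $\mathcal P=\{F:C(F)\le\epsilon\}$ with $C$ spliceable, then $x^\star\ge x_0$ for all costs and all optimal solutions.*

Part (c) covers Cramér–von Mises and Anderson–Darling sets. Part (d) covers Kolmogorov–Smirnov and type-$\infty$ Wasserstein balls.

Because the theorem compares the decisions themselves, it also applies out of sample. In the Wasserstein model of Papavassilopoulos et al. (2025), quick response wastes at least as much as the traditional system for every dataset, every radius, and every true distribution, even one outside the ball.

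### 3.3. DRO Models with a Known Mean

Call $\mathcal P$ **reducible** if $\Phi_\theta(x,q)=\theta W(x)+(1-\theta)W(q)$ for all $\theta$ and all $q\le x$. Both firms then behave as if demand had the known distribution given by the right derivative of $W$, so $x^\star\ge x_0$.

The mean-MAD set is reducible, because one of its members maximizes the expectation of every convex function (Ben-Tal and Hochman 1972). The next result is a converse.

**Theorem 3.** *Suppose that all members of $\mathcal P$ have the same mean, and that either*

*(i) they are supported on a common finite set, or*

*(ii) exactly one member $F^\circ$ maximizes the probability of $\{D=\overline d\}$.*

*Then $\mathcal P$ admits a reversal for some costs if and only if it is not reducible. In case (ii), it is reducible if and only if $W_{F^\circ}=W$.*

Within this class, any ambiguity that cannot be replaced by a single forecast overturns the paradox for some firm.

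**Corollary 1.** *Each of the following sets admits a reversal for some costs:*

*(a) the distributions on $\Xi$ with prescribed first $k\ge2$ moments, provided there is more than one;*

*(b) a type-2 Wasserstein ball of sufficiently small positive radius, centered at an empirical distribution on $(\underline d,\overline d)$, with the mean fixed at the sample mean.*

Part (b) shows that Theorem 2 can fail after adding just one linear constraint.

### 3.4. Mean–Variance DRO Model

Let $\mathcal P$ contain the distributions on $\Xi$ with mean $\mu$ and variance $\sigma^2$, where $0<\sigma^2<(\overline d-\mu)(\mu-\underline d)$. Put
$$m=\overline d-\mu,\qquad \omega=\frac{m^2}{m^2+\sigma^2},\qquad z_0=\frac m\omega<L .$$
When $a<\omega<b$, also define the positive numbers
$$z_1=\frac{z_0}{b}\Big(\omega+\sqrt{\omega(b-\omega)\eta/a}\Big),\qquad z_2=\frac{z_0}{b}\Big(\omega-\sqrt{\omega(b-\omega)a/\eta}\Big).$$

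**Theorem 4.** *A reversal occurs if and only if $a<\omega<\alpha$ and $z_1<L$. In this case, the unique optimal solutions are*
$$x_0=\overline d,\qquad x^\star=\overline d-\frac{(1-\theta)z_2^2}{2\theta(z_1-z_2)},\qquad q^\star=\overline d-\frac{z_1+z_2}{2}.$$
*They satisfy $W(x^\star)>(\sqrt2-\tfrac12)\,W(x_0)$, and this constant is the best possible over all mean–variance instances.*

Here reversal requires the traditional firm to stock for the largest possible demand. The reduction in worst-case waste can approach, but never reach, $3/2-\sqrt2\approx8.6\%$.

## 4. Models with a Cap on the Waste-to-Consumption Ratio

We now impose the robust constraint $R(x)\le\tau$ of Papavassilopoulos et al. (2025) on both firms.

**Proposition 2.** *Under any common cap $\tau\ge0$, the inequalities (1) remain valid. If $\mathcal P$ is reducible or satisfies the hypothesis of Theorem 2, then $x^\star\ge x_0$ also remains valid.*

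This locates the source of the win-win outcome in the mean-MAD and Wasserstein models. There, a capped quick response firm can waste strictly less than a traditional firm only if the latter faces a looser cap or none. Under a reversal, no cap is needed.

## 5. Numerical Illustration

We take $p=0.6$, $c=0.1$, and $c_m=0.15$ from Papavassilopoulos et al. (2025). Let $\Xi=[0,0.4]$, $\mu=0.3$, and $\sigma=0.1$, so that $\omega=1/2$ and $\alpha=7/12$. Evaluating Theorem 4 gives the following plans.

| System | $x$ | $q$ | Worst-case profit | Worst-case waste |
|---|---|---|---|---|
| Traditional | 0.4000 | 0.4000 | 0.0800 | 0.1000 |
| Quick response, $\delta=0.08$ | 0.3988 | 0.2789 | 0.0811 | 0.0994 |
| Quick response, $\delta=0.05$ | 0.3961 | 0.2500 | 0.0832 | 0.0981 |
| Quick response, $\delta=0.02$ | 0.3946 | 0.2010 | 0.0859 | 0.0973 |

At $\delta=0.05$, worst-case waste falls by about 2%. For the same costs, Theorem 1 shows that the supremum of the reduction over all ambiguity sets is $3/7\approx43\%$. By Theorem 2, no Wasserstein ball yields any reduction.

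## 6. Conclusion

Whether quick response adds to waste depends on how the firm describes its uncertainty. Wasserstein and divergence balls always preserve the paradox, while moment information can reverse it. No ambiguity set lets flexibility alone halve worst-case waste. It remains open whether a similar bound holds when the second production run follows only a noisy demand signal.

## Appendix: Proofs

For a plan $(x,q)$, let $w(y)$ equal $1$ for $y<q$, $\theta$ for $q\le y<x$, and $0$ for $y\ge x$. Then $\theta W_F(x)+(1-\theta)W_F(q)=\int wF$.

**Proof of Lemma 1.** Expected profit is jointly continuous, concave in the plan, and affine in $F$. Both domains are convex and compact. By the minimax theorem (Sion 1958), saddle points exist, and they form the product of the two players' optimal sets.

For fixed $F$, the maximizers of $uy-W_F(y)$ are the $u$-quantiles of $F$. Since $a<b$, no $a$-quantile exceeds a $b$-quantile, so the constraint $q\le x$ holds automatically. The stated conditions are therefore exactly the saddle point conditions. The same argument applies to the traditional firm. ∎

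**Proof of Proposition 1.** Suppose that every $\Gamma$ is nondecreasing, and let $(x,x-g)$ be optimal with $x<x_0$. Set $\Gamma=0$ if $g=0$. Since $V(t,t)=V(t,t-g)-\Gamma(t)+(1-\theta)ag$, we get $V(x,x)\ge V(x_0,x_0)$. Thus $x$ is also optimal for the traditional firm, and there is no reversal.

Conversely, suppose that some $\Gamma$ is not nondecreasing. Both $W$ and $f(t)=\Phi_\theta(t,t-g)$ are convex and Lipschitz. Hence there is an interior point $t$ at which both are differentiable and $f'(t)>W'(t)$.

Put $q=t-g$. Let $G$ attain $f(t)$ and let $H$ attain $W(t)$. A convex minorant touching a function at a point of differentiability is differentiable there, with the same derivative. With $a=G(q)$ and $b'=G(t)$, we obtain
$$\theta b'+(1-\theta)a=f'(t)>W'(t)=H(t). \tag{4}$$
By the choice of $G$ and $H$,
$$(1-\theta)\,[W_G(q)-W_H(q)]\ge\theta\,[W_H(t)-W_G(t)]\ge0. \tag{5}$$
Thus $\int_q^t(H-G)\ge0$, which gives $H(t)\ge a$ and, by (4), $b'>a$. If $a=0$, then $W_G(q)=0$, and (5) shows that $G$ attains $W(t)$. This would give $b'=W'(t)$, contradicting (4). So $a>0$.

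Choose $b\in(a,b')$ with $\alpha=\theta b+(1-\theta)a>W'(t)$. Every optimal $x_0$ then exceeds $t$. With $b'$ in place of $b$, the plan $(t,q)$ forms a saddle point with $G$ and so maximizes $V$. Passing to $b$ subtracts $\theta(b'-b)x$ from the objective. Every optimal $x^\star$ is therefore at most $t$. ∎

**Proof of Theorem 1.** Write $(x,q)=(x^\star,q^\star)$. The inequalities are immediate if $x\ge x_0$, so assume $x<x_0$. Take $G,H$ from Lemma 1 and put $\Delta=G-H$. Their worst-case properties give
$$\int w\Delta\ge0,\qquad\int_{-\infty}^{x_0}\Delta\le0. \tag{6}$$
Subtracting yields
$$(1-\theta)\int_q^x\Delta+\int_x^{x_0}\Delta\le0. \tag{7}$$

Below $x_0$ we have $H\le\alpha$. On $[q,x)$ we have $G\ge a\ge aH/\alpha$, so $\Delta\ge-\theta\eta$ and $\Delta\ge-\theta\eta H/\alpha$. On $[x,x_0)$ we have $G\ge b\ge bH/\alpha$, so $\Delta\ge(1-\theta)\eta$ and $\Delta\ge(1-\theta)\eta H/\alpha$. Substituting these bounds into (7) gives
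$$x_0-x\le\theta(x-q),\qquad \int_x^{x_0}H\le\theta\int_q^xH .$$
Consequently,
$$W(x_0)=W_H(x_0)\le(1+\theta)W_H(x)\le(1+\theta)W(x).$$
Since $1+\theta=(2p-c-\delta)/p$, this is the first inequality in (1). The second follows because $y-W(y)$ is nondecreasing.

*Sharpness.* For small $\varepsilon>0$, set $\kappa=\theta\eta-2\varepsilon$ and
$$q=\frac{\theta\kappa}{a-\varepsilon},\qquad x=q+1,\qquad x_0=x+\frac{(1-\theta)\kappa}{(1-\theta)\eta+2\varepsilon}.$$
Define two distribution functions on $\Xi=[0,x_0]$ by the following values.

| | $[0,q)$ | $[q,x)$ | $[x,x_0)$ |
|---|---|---|---|
| $G$ | $a-\varepsilon$ | $a+\varepsilon$ | $b+\varepsilon$ |
| $H$ | $0$ | $\alpha-\varepsilon$ | $\alpha-\varepsilon$ |
| Integral of $G-H$ | $\theta\kappa$ | $-\kappa$ | $(1-\theta)\kappa$ |

They have a common mean $\mu$, and $\int wG=\int wH=\theta(\alpha-\varepsilon)$. Both therefore belong to
$$\mathcal P=\big\{F:\ \mathbb E_FD=\mu,\ \ \mathbb E_F[\theta(x-D)^++(1-\theta)(q-D)^+]\le\theta(\alpha-\varepsilon)\big\}.$$
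The distribution $G$ attains $\Phi_\theta(x,q)$, and $H$ attains $W(x_0)=x_0-\mu$. The relevant quantiles are unique, so Lemma 1 shows that $(x,q)$ and $x_0$ are the unique optimal solutions.

The moment inequality gives $W(x)\le\alpha-\varepsilon$, with equality at $H$. Hence $W(x_0)/W(x)=x_0-q\to1+\theta$ as $\varepsilon\to0$. Translating demand by a large constant makes $R(x_0)/R(x)$ arbitrarily close to the same ratio. ∎

**Proof of Lemma 2.** All four functionals are convex under mixing, and (3) is preserved by positive combinations.

(a) On the line, $\mathbb W_r(F,\hat F)^r=\int_0^1|F^{-1}-\hat F^{-1}|^r$. Choose $u_0$ between the two sides of (2). The quantile function of $G\triangleright_tH$ equals $G^{-1}$ on $(0,u_0)$ and $H^{-1}$ on $(u_0,1)$. The reverse holds for the other splice, so (3) is an equality.

(b) The divergence is $\int\phi(dF/d\hat F)\,d\hat F+\phi_\infty F^\perp(\Xi)$, where $\phi$ is convex and $F^\perp$ is the singular part of $F$. Here $\phi_\infty=\lim_{s\to\infty}\phi(s)/s$, or $\phi_\infty=\infty$ if singular parts are forbidden. This is a sum of contributions from $(-\infty,t)$, $\{t\}$, and $(t,\infty)$. Splicing only exchanges the outer contributions.

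Let $g,h$ be the masses of $G,H$ at $t$. The mass of $G\triangleright_tH$ at $t$ is
$$g-(G-H)(t)=h-(G-H)(t-),$$
which lies between $g$ and $h$ by the crossing condition. The two spliced masses sum to $g+h$. The contribution of $\{t\}$ is convex in its mass, so (3) follows.

(c), (d) At each $y$, the two splices take the values $G(y)$ and $H(y)$ in some order. ∎

**Proof of Theorem 2.** Suppose that $x=x^\star<x_0$, and take $G,H,\Delta$ as in (6). We construct a member of $\mathcal P$ that is worse than one of these two worst cases.

Since $\Delta\ge b-\alpha>0$ on $[x,x_0)$, (6) gives a point $z<x$ with $\Delta(z)<0$. Define
$$s=\inf\{y\le z:\Delta<0\text{ on }[y,z]\},\qquad s'=\inf\{y>z:\Delta(y)\ge0\},$$
$$t=\inf\{y\le x:\Delta>0\text{ on }[y,x]\}.$$
The function $\Delta$ is right-continuous, has left limits, and vanishes below $\underline d$. Hence $\underline d\le s<s'\le t\le x$, and $G,H$ cross at each of $s,s',t$. Put
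$$\Delta_1=\Delta\mathbf 1_{[s,s')},\quad \Delta_2=\Delta\mathbf 1_{[t,\infty)},\quad I_1=-\int_s^{s'}\Delta>0,\quad I_2=\int_t^{x_0}\Delta>0 .$$

Splicing at $t$ produces the pair $G-\Delta_2$, $H+\Delta_2$. Splicing at $s$ produces a pair that still crosses at $s'$, and splicing again there produces $G-\Delta_1$, $H+\Delta_1$. For $\rho\in[0,1]$, let $E_\rho=\rho\Delta_1+(1-\rho)\Delta_2$. By (3) and convexity,
$$C(G-E_\rho)+C(H+E_\rho)\le C(G)+C(H)\le2\epsilon .$$
Thus at least one of the distributions $G-E_\rho$ and $H+E_\rho$ belongs to $\mathcal P$.

The weight $w$ is nonincreasing, vanishes on $[x,\infty)$, and satisfies $w(t-)>0$. Therefore
$$\int w\Delta_1\le-w(t-)I_1,\qquad \int w\Delta_2\le w(t-)\int_t^x\Delta<w(t-)I_2 .$$
At $\rho=I_2/(I_1+I_2)$, we have $\int wE_\rho<0$ and $\int_{-\infty}^{x_0}E_\rho=0$. For a slightly smaller $\rho$, the first integral is still negative and the second is positive. Then
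$$\int w(G-E_\rho)>\Phi_\theta(x,q),\qquad W_{H+E_\rho}(x_0)>W(x_0).$$
Neither distribution can belong to $\mathcal P$, a contradiction. ∎

**Proof of Theorem 3.** Reducibility excludes reversal, and $W_{F^\circ}=W$ implies reducibility. For the converses, assume that no reversal occurs for any costs.

Let $\mathcal P(x)$ be the set of members attaining $W(x)$, and let $U(x,q)=\max_{F\in\mathcal P(x)}W_F(q)$. We first show that
$$\liminf_{x\uparrow y}U(x,q)\ge U(y,q)\qquad\text{for }\underline d<q<y\le\overline d. \tag{8}$$
Put $g=y-q$, take $x\in[\underline d+g,y)$, and let $F_\theta$ attain $\Phi_\theta(x,x-g)$. Proposition 1 gives
$$\theta[W(x)-W_{F_\theta}(x)]+(1-\theta)[W(x)-W_{F_\theta}(x-g)]=\Gamma(x)\le\Gamma(y)\le(1-\theta)[W(y)-U(y,q)].$$
Both brackets on the left are nonnegative. Hence any weak limit point $F$ of $F_\theta$ as $\theta\uparrow1$ belongs to $\mathcal P(x)$ and satisfies
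$$W_F(q)\ge W_F(x-g)\ge U(y,q)-[W(y)-W(x)].$$
This proves (8). Note also that the common mean gives $\mathcal P(\overline d)=\mathcal P$.

*Case (i).* Let $\underline d=d_1<\dots<d_n=\overline d$ include all support points. We show by downward induction on $k$ that $\mathcal P(y)\cap\mathcal P(q)\ne\emptyset$ whenever $y\ge d_k$ and $q\le y$. This is clear for $k=n$.

If it holds for $k$, then $K=\mathcal P(d_{k-1})\cap\mathcal P(d_k)$ is nonempty. Each $W_F$ is affine on $[d_{k-1},d_k]$, so $\mathcal P(x)=K$ in the interior of this interval. By (8) at $y=d_k$, the set $K$ meets $\mathcal P(q)$ for all $q\in(\underline d,d_k)$. It also does so trivially for $q=\underline d$. Since $K\subseteq\mathcal P(d_{k-1})$, the claim holds for $k-1$. The claim for $k=1$ is reducibility.

*Case (ii).* Let $\pi$ be the mass of $F^\circ$ at $\overline d$. For $x<\overline d$ and $F\in\mathcal P(x)$, the common mean gives
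$$(\overline d-x)(1-F(x))\ge\mathbb E_F(D-x)^+\ge\mathbb E_{F^\circ}(D-x)^+\ge\pi(\overline d-x).$$
Every weak limit point of such distributions as $x\uparrow\overline d$ therefore has mass at least $\pi$ at $\overline d$, and so equals $F^\circ$. Now (8) at $y=\overline d$ yields $W_{F^\circ}(q)\ge U(\overline d,q)=W(q)$ for all interior $q$. Thus $W_{F^\circ}=W$. ∎

**Proof of Corollary 1.** In each case we verify condition (ii) and show that $W_{F^\circ}\ne W$. Let $\pi$ be the maximal mass at $\overline d$, which is attained by compactness and upper semicontinuity.

(a) Remove mass $\pi$ at $\overline d$ from any maximizer. The moments of orders $0,\dots,k$ of the remaining measure do not depend on the maximizer. They lie on the boundary of the moment cone, since otherwise $\pi$ could be increased.

A supporting hyperplane gives a nonzero polynomial of degree at most $k$ that is nonnegative on $\Xi$ and integrates to zero against every such remainder. Each remainder is supported on its at most $k$ zeros, where the moments determine the masses. Thus $F^\circ$ is unique.

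The integral $\int_\Xi W_F=\frac12\mathbb E_F(\overline d-D)^2$ is constant on $\mathcal P$. Hence $W_{F^\circ}=W$ would force $\mathcal P=\{F^\circ\}$.

(b) Let $\epsilon$ be the radius, $\hat F$ the center, and $B$ the distribution on $\{\underline d,\overline d\}$ with the sample mean. Since all observations are interior, $\pi=O(\epsilon^2)$.

For any maximizer $F$, we have $F^{-1}=\overline d$ on $(1-\pi,1)$. The average of $F^{-1}-\hat F^{-1}$ over $(0,1-\pi)$ is then a fixed number $-\kappa$, with $0\le\kappa\le\epsilon/(1-\pi)$. Replace $F^{-1}$ on that interval by $\hat F^{-1}-\kappa$. For small $\epsilon$, this gives a distribution $F^\circ$ on $\Xi$ with the same mean and with support bounded away from $\underline d$.

If $F\ne F^\circ$, Jensen's inequality puts $F^\circ$ strictly inside the ball. Mixing in a little of $B$ would then raise the mass at $\overline d$ above $\pi$. So $F=F^\circ$.

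Finally, $W_{F^\circ}$ vanishes near $\underline d$. Mixing $\hat F$ with a little of $B$ shows that $W(q)>0$ for all $q>\underline d$. ∎

**Proof of Theorem 4.**

*Step 1: no reversal if $\alpha\le\omega$.* Let
$$h_1=\mu-\sigma\sqrt{(1-\alpha)/\alpha},\qquad h_2=\mu+\sigma\sqrt{\alpha/(1-\alpha)}\le\overline d .$$
If $h_1<\underline d$, the two-point member of $\mathcal P$ with an atom at $\underline d$ has mass $\sigma^2/(\sigma^2+(\mu-\underline d)^2)>\alpha$ there. By Lemma 1, $x_0=\underline d$ is optimal, which excludes reversal.

Otherwise, let $H\in\mathcal P$ put mass $\alpha$ at $h_1$ and $1-\alpha$ at $h_2$. Change coordinates affinely so that $h_1=0$ and $h_2=1$. As in Scarf (1958), the bound $(\frac12-y)^+\le\frac12(1-y)^2$ is tight at both atoms, so $H$ attains $W(\frac12)$. Thus $x_0=\frac12$ is optimal.

Suppose that an optimal plan $(x,q)$ has $x<\frac12$. Take $G$ from Lemma 1 and put $\Delta=G-H$. Equal moments give $\int\Delta=\int y\Delta=0$, so
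$$J:=\int(w(y)-1+y)\,\Delta(y)\,dy=\int w\Delta\ge0 .$$
The integrand is nonpositive outside $[0,1)$. Within $[0,1)$, where $H=\alpha$, it is bounded as follows.

- For $y<q$, it is nonpositive, because $G\le a$.
- For $q\le y<x$, it is at most $\theta\eta(1-\theta-y)^++(1-\theta)\eta(y-1+\theta)^+$, because $a\le G\le b$.
- For $y\ge x$, it is at most $-(1-\theta)\eta(1-y)$, because $G\ge b$.

With $v=1-\max\{x,0\}>\frac12$, integration gives
$$J\le\tfrac12(1-\theta)\eta\,\big[\theta(1-\theta)+((\theta-v)^+)^2-v^2\big].$$
The bracket is at most $\frac14-v^2<0$ if $\theta\le v$, and equals $\theta(1-2v)<0$ otherwise. This contradicts $J\ge0$.

*Step 2: the remaining cases without reversal.* Now let $\alpha>\omega$, and work with $Z=\overline d-D\in[0,L]$. The moment conditions become $\mathbb EZ=m$ and $\mathbb EZ^2=mz_0$.

Let $H$ put mass $\omega$ at $Z=z_0$ and the rest at $Z=0$. Every member of $\mathcal P$ attains $W(\overline d)=m$, and $\overline d$ is the only $\alpha$-quantile of demand under $H$. Hence $x_0=\overline d$ is the unique traditional order. If $a\ge\omega$, the same $H$ shows that $(\overline d,\overline d)$ is an optimal plan, so there is no reversal.

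Assume from now on that $a<\omega$. Direct substitution gives
$$az_1+\eta z_2=m,\qquad az_1^2+\eta z_2^2=mz_0. \tag{9}$$
Suppose that $z_1\ge L$. Then $z'=(m-aL)/\eta$ lies in $[z_2,L)$, by (9) and $m=\omega z_0<bL$. Masses $a,\eta,1-b$ at $L,z',0$ give mean $m$ and second moment at most $mz_0$. Spreading the middle atom to $\{0,L\}$ while preserving its mean gives second moment $mL>mz_0$.

Some mixture of these two distributions belongs to $\mathcal P$. It has mass at least $a$ at $D=\underline d$ and at least $1-b$ at $D=\overline d$. Every member attains $\Phi_\theta(\overline d,\underline d)$, so this plan is optimal and there is no reversal.

*Step 3: reversal if $z_1<L$.* Let $G$ put masses $a,\eta,1-b$ at $Z=z_1,z_2,0$. By (9), $G\in\mathcal P$. With $r=z_2/z_1\in(0,1)$,
$$\omega=\frac{(a+\eta r)^2}{a+\eta r^2}>a+\eta r. \tag{10}$$
Since $\omega<\alpha=a+\eta\theta$, it follows that $r<\theta$. Define
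$$\gamma=\frac{1-\theta}{2(z_1-z_2)},\qquad \Psi(z)=\frac{\theta-r}{1-r}\,z+\gamma z^2,\qquad \xi=\frac{\gamma z_2^2}{\theta},\qquad\zeta=\frac{z_1+z_2}{2}.$$
The convex quadratic $\Psi$ is nonnegative on $[0,L]$. Its tangents at $z_2$ and $z_1$ are $\theta(z-\xi)$ and $z-\theta\xi-(1-\theta)\zeta$. Moreover, $0<\xi<z_2/2$, because $\theta=\Psi'(z_2)>2\gamma z_2$. Therefore
$$\theta(z-\xi)^++(1-\theta)(z-\zeta)^+\le\Psi(z)\quad\text{on }[0,L],$$
with equality at the three atoms of $G$. Since $\mathbb E\Psi(Z)$ is constant on $\mathcal P$, the distribution $G$ is a worst case for $(\overline d-\xi,\overline d-\zeta)$. This plan is optimal by Lemma 1.

For uniqueness, let $(\overline d-\xi',\overline d-\zeta')$ be any optimal plan. By Lemma 1, $0\le\xi'\le z_2\le\zeta'\le z_1$, and $G$ is a worst case for it. The worst-case expectation is concave in the moment vector, which is interior to the moment set. A supergradient therefore gives a quadratic that majorizes $\theta(z-\xi')^++(1-\theta)(z-\zeta')^+$ and touches it at $0,z_2,z_1$.

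A smooth majorant cannot touch at an interior convex kink, so $\xi'<z_2<\zeta'<z_1$. The quadratic thus vanishes at $0$ and has slopes $\theta$ and $1$ at $z_2$ and $z_1$. It equals $\Psi$, and its tangents force $(\xi',\zeta')=(\xi,\zeta)$. As $\xi>0$, a reversal occurs.

*Step 4: the sharp constant.* By (9), $z_2<z_0$, so $\xi<z_0/2$. Hence $(z-\xi)^+\le z-\xi+\xi(z/z_0-1)^2$ for $z\ge0$, with equality at both atoms of $H$. It follows that
$$W(x^\star)=\omega(z_0-\xi)=(1-\xi/z_0)\,W(x_0).$$
By (9) and (10),
$$z_0=z_1\frac{a+\eta r^2}{a+\eta r},\qquad \frac{1-\theta}{\theta}=\frac{b-\alpha}{\alpha-a}<\frac{b-\omega}{\omega-a}=\frac{a(1-r)^2}{r\,(a(2-r)+\eta r)} .$$
With $u=1+\eta r/a>1$, these give
$$\frac{2\xi}{z_0}<\frac{r(1-r)}{M},\qquad M=ru+1-r^2+\frac{(1-r)^2}{u}. \tag{11}$$

If $r\le\frac12$, the arithmetic–geometric mean inequality gives $M\ge(1-r)(1+\sqrt r)^2$. The bound in (11) is then at most $r/(1+\sqrt r)^2\le3-2\sqrt2$.

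If $r\ge\frac12$, then $M$ is increasing in $u\ge1$, so $M\ge2-r$. The bound is then at most
$$\frac{r(1-r)}{2-r}=3-(2-r)-\frac{2}{2-r}\le3-2\sqrt2 .$$
In both cases, $1-\xi/z_0>\sqrt2-\frac12$.

For sharpness, fix $a\in(0,1)$, $z_1\in(0,L)$, and $r=2-\sqrt2$. For small $\eta>0$, define the moments by (9), so that $a<\omega<b$. Letting $\theta\downarrow(\omega-a)/\eta$ makes (11) tight. Letting $\eta\downarrow0$ then gives $M\to2-r$ and $2\xi/z_0\to3-2\sqrt2$. ∎

**Proof of Proposition 2.** The function $R$ is continuous and nondecreasing, with $R(\underline d)=0$. The cap is therefore equivalent to $x\le x_\tau$, with the same $x_\tau$ for both firms.

Both $\max_{q\le x}V(x,q)$ and $V(x,x)$ are concave in $x$. Hence every capped optimal order has the form $\min\{x^\star,x_\tau\}$ or $\min\{x_0,x_\tau\}$ for an uncapped optimum of the same firm. Truncation preserves $x^\star\ge x_0$.

It also preserves (1). If $x_\tau\le x^\star$, the capped quick response order is at least the capped traditional order. Otherwise, the left sides of (1) are unchanged and the right sides can only decrease. ∎
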